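# Limit laws of the Laplacian quasi-maximum likelihood estimator of affine causal processes under a first moment

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Laplacian quasi-maximum likelihood estimator (QMLE) of an affine causal process having only a first moment. If the noise has finite variance and the information matrix of the conditional location is finite, the estimator is $\sqrt n$-asymptotically normal. This lowers the moment required of the process from 2 to 1, and order 1 is optimal. For noises with infinite variance we find the exact rate and all the limit laws, and we characterize asymptotic normality. Location parameters that are separated from the scale parameters remain $\sqrt n$-asymptotically normal for these noises.

## 1. Introduction

This paper determines which moments the Laplacian-QMLE needs in the class of affine causal time series. The data $X_1,\dots,X_n$ come from a solution of
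$$X_t=M_{\theta_0}(X_{t-1},X_{t-2},\dots)\,\zeta_t+f_{\theta_0}(X_{t-1},X_{t-2},\dots),\qquad t\in\mathbb Z,\tag{1.1}$$
where

- the parameter $\theta_0$ is to be estimated in a set $\Theta\subset\mathbb R^d$;
- the $\zeta_t$ are i.i.d., with median $0$ and $E|\zeta_0|=1$, and need not be symmetric;
- $f_\theta$ and $M_\theta>0$ are given functions of the whole past.

Stationary solutions were constructed by Doukhan and Wintenberger (2008). Bardet and Wintenberger (2009) proved that the Gaussian-QMLE is asymptotically normal when $X_t$ and $\zeta_t$ have moments of order $r=4$. Bardet, Boularouk and Djaballah (2017), hereafter BBD, used the Laplace density instead, building on Davis and Dunsmuir (1997). For symmetric noise, they state strong consistency with $r=1$ and asymptotic normality with $r=2$. Boularouk and Bardet (2024) later studied generalized Gaussian contrasts in the same class.

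We show that $r=1$ is enough for the limit theory.

1. Strong consistency holds with no decay rate on the Lipschitz coefficients of the model (Theorem 3.1).
2. The central limit theorem holds for integrable $X_t$, provided the noise variance and the location information that appear in its statement are finite. The noise variance cannot be dispensed with (Theorem 3.2).
3. When $E\zeta_0^2=\infty$, we obtain the exact rate and all limit laws. These are centred Gaussian exactly when the noise is in the domain of attraction of the normal law (Theorem 3.3).
4. When $f_\theta$ and $M_\theta$ have separate parameters, those of $f_\theta$ are $\sqrt n$-asymptotically normal even if both $X_t$ and $\zeta_t$ have infinite variance (Theorem 3.4).

Two observations replace the second moment. The positivity of $M_\theta$ forces the scale information to be finite, through an inequality of Glaeser (1963). Also, the only part of the contrast that a first moment does not control is nonnegative, so it can be dropped when the rate is established.

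Section 2 gives the definitions and assumptions. Section 3 contains the theorems, a comparison with earlier work, and examples. Section 4 shows that the conditions on moments and memory are sharp; in particular, the memory condition in the central limit theorem of BBD has to be corrected. The proofs are in Section 5.

## 2. Definition and assumptions

### 2.1. Definition of the estimator

We write $|\cdot|$ for Euclidean and operator norms, $\partial$ for derivatives in $\theta$, and $\mathcal F_t=\sigma(\zeta_s,\ s\le t)$. Fix a sequence $u$ with finitely many nonzero terms. For $K=f$ or $M$, set
$$K^t_\theta=K_\theta(X_{t-1},X_{t-2},\dots),\qquad \widehat K^t_\theta=K_\theta(X_{t-1},\dots,X_1,u),$$
$$q_t(\theta)=\log M_\theta^t+\frac{|X_t-f_\theta^t|}{M_\theta^t},\qquad \widehat q_t(\theta)=\log \widehat M_\theta^t+\frac{|X_t-\widehat f_\theta^t|}{\widehat M_\theta^t}.$$
The Laplacian-QMLE $\widehat\theta_n$ is any measurable minimizer of $\sum_{t=1}^n\widehat q_t$ over $\Theta$. This is the estimator of BBD.

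### 2.2. Existence and stationarity

We use the Lipschitz assumption that BBD call $\mathrm A_k$.

**Assumption $\mathrm{Lip}_k(K,\Theta)$.** The map $\theta\mapsto K_\theta(x)$ is $\mathcal C^k$, $\sup_\Theta|\partial^kK_\theta(0)|<\infty$, and
$$\sup_{\theta\in\Theta}|\partial^kK_\theta(x)-\partial^kK_\theta(y)|\le\sum_{j\ge1}\alpha_j^{(k)}(K,\Theta)|x_j-y_j|,\qquad \sum_{j\ge1}\alpha^{(k)}_j(K,\Theta)<\infty.$$

As usual, $K^t_\theta$ is the limit obtained by truncating the past. An *integrable solution* is a solution of (1.1) of the form $X_t=\Psi(\zeta_t,\zeta_{t-1},\dots)$ with $E|X_0|<\infty$. It is stationary and ergodic. By Doukhan and Wintenberger (2008), such a solution exists, with $E|X_0|^r<\infty$, if $E|\zeta_0|^r<\infty$ for some $r\ge1$ and $\theta_0$ belongs to
$$\Theta(r)=\Big\{\theta:\ \sum_j\alpha_j^{(0)}(f,\{\theta\})+(E|\zeta_0|^r)^{1/r}\sum_j\alpha_j^{(0)}(M,\{\theta\})<1\Big\}.$$
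Our theorems concern any integrable solution. In particular they apply on $\Theta(1)$, a set that does not depend on the law of the noise.

### 2.3. Assumptions required for the convergence of the Laplacian-QMLE

- **C1** (Compactness). $\Theta$ is compact and contains $\theta_0$.
- **C2** (Lower bound). $M_\theta(x)\ge\underline M>0$ for all $\theta$ and $x$.
- **C3** (Identifiability). If $(f^0_\theta,M^0_\theta)=(f^0_{\theta_0},M^0_{\theta_0})$ a.s., then $\theta=\theta_0$.
- **C4** (Unique median). $E|\zeta_0-x|>1$ for all $x\ne0$.

These are the properties used in the consistency proof of BBD. For limit laws we also take over their regularity conditions.

- **C5** (Regularity). A closed ball $U$ centred at $\theta_0$, of radius $\varrho>0$, lies in $\Theta$. Assumption $\mathrm{Lip}_k(K,\Theta)$ holds for $K=f,M$ and $k=0,1,2$, with $\alpha_j^{(0)}(K,\Theta)=O(j^{-\ell})$ for some $\ell>1$. The distribution function $G$ of $\zeta_0$ is $\mathcal C^1$ near $0$, with derivative $g$.

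Define
$$A_t=\frac{\partial M^t_{\theta_0}}{M^t_{\theta_0}},\qquad B_t=\frac{\partial f^t_{\theta_0}}{M^t_{\theta_0}},\qquad \Gamma_M=E[A_0A_0'],\qquad\Gamma_F=E[B_0B_0'].$$

**Lemma 2.1.** *Under C2 and C5, every integrable solution satisfies $E|A_0|^2<\infty$.*

The next condition only asks that the matrices in the limit be defined.

- **C6** (Information). $E|B_0|^2<\infty$, and $H=\Gamma_M+2g(0)\Gamma_F$ is invertible.

For noises with infinite variance we use a locally uniform version of $|B_t|$:
$$B_t^*=|\partial f^t_{\theta_0}|\big/\inf_{\theta\in U}M^t_\theta .$$
Finally, the effect of the unobserved past is measured by
$$\nu_n=\sum_{j\ge1}\min(j,n)\,\bar\alpha_j,\qquad \bar\alpha_j=\sup_{i\ge j}\big(\alpha_i^{(0)}(f,\{\theta_0\})+\alpha_i^{(0)}(M,\{\theta_0\})\big).$$
If $\bar\alpha_j=o(j^{-3/2})$, then $\nu_n=o(\sqrt n)$.

## 3. Consistency and limit laws of the estimator

### 3.1. Consistency and asymptotic normality

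**Theorem 3.1.** *Let $X$ be an integrable solution. Under C1–C4, $\mathrm{Lip}_0(f,\Theta)$ and $\mathrm{Lip}_0(M,\Theta)$, we have $\widehat\theta_n\to\theta_0$ a.s.*

For $r=1$, BBD require in addition that the coefficients be $O(j^{-\ell})$ with $\ell>2$. The central limit theorem needs no further moment of $X$.

**Theorem 3.2.** *Let $X$ be an integrable solution. Assume C1–C6 and $\nu_n=o(\sqrt n)$.*

1. *If $E\zeta_0^2<\infty$, then*
$$\sqrt n(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,H^{-1}JH^{-1}),\tag{3.1}$$
*where $J=(E\zeta_0^2-1)\Gamma_M+\Gamma_F+E[\zeta_0]\,E[A_0B_0'+B_0A_0']$.*
2. *If $E\zeta_0^2=\infty$ and $EA_0\ne0$, then no subsequence of $\sqrt n(\widehat\theta_n-\theta_0)$ is tight.*

The condition $EA_0\ne0$ holds, for instance, when the volatility has an unknown intercept.

To describe the second case, define $c_n>0$ by
$$n\,E\min\big(\zeta_0^2/c_n^2,\ |\zeta_0|/c_n\big)=1 .$$
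Then $c_n\uparrow\infty$, $c_n/n=E\min(\zeta_0^2/c_n,|\zeta_0|)\downarrow0$, and $c_n^2/n=E\min(\zeta_0^2,c_n|\zeta_0|)\uparrow E\zeta_0^2$. The measures
$$\mu_n(dy)=n\min(y^2,y)\,P(|\zeta_0|/c_n\in dy)$$
are probabilities on the compact space $[0,\infty]$. For any probability $\mu$ on this space, put
$$\psi_\mu(x)=\int_{[0,\infty]}\frac{e^{ixy}-1-ixy}{\min(y^2,y)}\,\mu(dy).$$
The integrand is extended by continuity: it equals $-x^2/2$ at $0$ and $-ix$ at $\infty$. Let $Z_\mu$ be the infinitely divisible vector with
$$Ee^{iv'Z_\mu}=\exp E\psi_\mu(v'A_0).$$
Write $\sigma^2(x)=E[\zeta_0^2\mathbf 1_{|\zeta_0|\le x}]$.

**Theorem 3.3.** *Let $X$ be an integrable solution. Assume C1–C6, $E(B_0^*)^2<\infty$, $E\zeta_0^2=\infty$ and $\nu_n=o(c_n)$. Then $(n/c_n)(\widehat\theta_n-\theta_0)$ is tight. Along any subsequence on which $\mu_n\to\mu$ weakly,*
$$\frac n{c_n}(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}H^{-1}Z_\mu.\tag{3.2}$$
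*Moreover:*

1. *If $\sigma^2(\cdot)$ is slowly varying, the whole sequence converges to $\mathcal N(0,H^{-1}\Gamma_MH^{-1})$.*
2. *If $P(|\zeta_0|>x)$ is regularly varying with index $-\kappa\in(-2,-1)$, the whole sequence converges. The limit is $\kappa$-stable, with $\mu(dy)=(\kappa-1)(2-\kappa)\min(y^2,y)y^{-\kappa-1}dy$.*
3. *Suppose $EA_0\ne0$. Then no limit in (3.2) is the point mass at $0$, so $c_n/n$ is the exact rate. Furthermore, $r_n(\widehat\theta_n-\theta_0)$ has a nonzero centred Gaussian limit for some deterministic $r_n>0$ if and only if $\sigma^2(\cdot)$ is slowly varying.*

The slower rate comes from the scale parameters. It does not spread to separate location parameters, however slowly $c_n/n$ tends to $0$.

**Theorem 3.4.** *Let $X$ be an integrable solution. Assume C1–C6, $\nu_n=o(\sqrt n)$ and $E(B^*_0)^p<\infty$ for some $p>2$. Suppose $\theta=(\theta^{(1)},\theta^{(2)})$, where $f_\theta$ depends only on $\theta^{(1)}$ and $M_\theta$ only on $\theta^{(2)}$. Let $\Gamma_F^{(1)}$ be the block of $\Gamma_F$ corresponding to $\theta^{(1)}$. Then, with no moment of the noise beyond $E|\zeta_0|=1$,*
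$$\sqrt n\big(\widehat\theta_n^{(1)}-\theta_0^{(1)}\big)\xrightarrow{\mathcal D}\mathcal N\Big(0,\ \frac1{4g(0)^2}\big(\Gamma_F^{(1)}\big)^{-1}\Big).$$

### 3.2. Comments on these limit theorems

The closest earlier results fall into four groups.

- **BBD.** Their Theorem 3.3 assumes $\theta_0\in\Theta(2)$ and symmetric noise. Then $E|B_0|^2<\infty$ automatically, and (3.1) is their formula. Theorem 3.2 thus contains their statement for $\ell>3/2$. They state it for all $\ell>1$, but it is false for $\ell\le3/2$ (Proposition 4.2). Step 2 of their proof uses $\sum_{t\le n}\sup_\Theta|\widehat q_t-q_t|\to0$, whereas only the average of these terms was shown to vanish.

- **Particular models.** The Laplacian-QMLE needs no second moment of $X$ for pure GARCH models (Berkes and Horváth, 2004) or for linear double autoregressions of finite order (Liu, Tan and Zhu, 2020). Zhu and Ling (2011) treat ARMA-GARCH models by self-weighting. These works use the explicit form of the model and assume $E\zeta_0^2<\infty$.

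- **General models.** Wang, Qiao, Li and Tong (2025) study the smooth logistic contrast for (1.1). They assume symmetric noise with finite variance, geometrically vanishing initial values, and an integrable envelope for the Hessian. In Theorem 3.2 the only integrability condition besides the moments of $X$ and $\zeta$ is imposed at the single point $\theta_0$.

- **Heavy-tailed noise.** Hall and Yao (2003) and Mikosch and Straumann (2006) found slower rates and stable limits for the Gaussian-QMLE of pure GARCH models under regular variation; the former also cover the normal domain of attraction. Theorem 3.3 needs neither regular variation nor mixing, allows a nonsmooth location term, and includes a converse. Its characteristic-function step follows the principle of conditioning of Jakubowski (1986, 2012).

We do not treat the case $E|B_0|^2=\infty$, in which $H$ is undefined. ARMA-GARCH models are also outside our scope, because $\partial M_\theta(x)$ is in general not Lipschitz in $x$ for them.

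### 3.3. Examples

**1/ Volatility models.** If $f_\theta\equiv0$, then $B_t=0$ and $B_t^*=0$. Theorems 3.1–3.3 then apply to every identifiable model satisfying C1, C2, C4, C5 and the memory condition, with $\Gamma_M$ invertible and $\sum_j\alpha_j^{(0)}(M,\{\theta_0\})<1$. No integrability remains to be checked, whatever the nonlinear form of $M_\theta$.

**2/ Double autoregressions with hyperbolic memory.** Let
$$X_t=\phi\sum_{j\ge1}j^{-a}X_{t-j}+\Big(\omega+\beta\sum_{j\ge1}j^{-b}|X_{t-j}|\Big)\zeta_t .$$
Here $\theta=(\phi,a,\omega,\beta,b)$ ranges over a compact set on which $a,b>1$ and $\omega,\beta>0$.

**Proposition 3.1.** *Let $G$ be $\mathcal C^1$ near $0$ with $g(0)>0$. Let $\theta_0$ be an interior point at which $\phi\ne0$, $a,b>3/2$, $2a-b>1$ and $\sum_j(|\phi|j^{-a}+\beta j^{-b})<1$. Then:*

1. *The estimator of $(\phi,a)$ is $\sqrt n$-asymptotically normal.*
2. *The whole vector $\widehat\theta_n$ is $\sqrt n$-asymptotically normal if and only if $E\zeta_0^2<\infty$.*
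3. *If $E\zeta_0^2=\infty$, all conclusions of Theorem 3.3 hold.*

## 4. Optimality of the assumptions

The moment order cannot be lowered.

**Proposition 4.1.** *For every $r\in(0,1)$, there is a model with Laplace noise and a stationary causal solution such that $E|X_0|^r<\infty$, C1–C6 hold, $A_0=0$ and $\nu_n=O(1)$, but (3.1) fails.*

Nor can the memory condition of Theorem 3.2 be weakened to $\nu_n=O(\sqrt n)$. Robinson and Zaffaroni (2006) anticipated this kind of bias for the Gaussian-QMLE of ARCH($\infty$) models.

**Proposition 4.2.** *Let $X_t=\theta_0+\frac14\sum_{j\ge1}j^{-3/2}X_{t-j}+\zeta_t$, with standard Laplace noise, $\theta_0=1$, $\Theta=[0,2]$ and $u=0$. Then $\theta_0\in\Theta(2)$ and C1–C6 hold with $\ell=3/2$. However,*
$$\sqrt n(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(EX_0,1),\qquad EX_0>0 .$$

## 5. Proofs

Unmarked sums run over $1\le t\le n$. We set $\operatorname{sgn}z=\mathbf 1_{z>0}-\mathbf 1_{z\le0}$. Under C4 and C5, $P(\zeta_0=0)=0$ and $\operatorname{sgn}\zeta_0$ is uniform on $\{-1,1\}$.

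Besides the ergodic theorem and standard facts on regular variation (Feller, 1971, VIII.9 and XVII.5), we use the following results.

- **(R1)** (Lenglart, 1977.) For adapted $V_t\ge0$, we have $P(\sum V_t>x)\le y/x+P(\sum E[V_t|\mathcal F_{t-1}]>y)$. For conditionally centred $V_t$, we have $P(|\sum V_t|>x)\le y/x^2+P(\sum E[V_t^2|\mathcal F_{t-1}]>y)$.
- **(R2)** (Billingsley, 1961.) For stationary ergodic square-integrable martingale differences, $n^{-1/2}\sum V_t\to\mathcal N(0,E[V_0V_0'])$ in law.
- **(R3)** (Pollard, 1991.) Random convex functions on $\mathbb R^d$ that converge pointwise in probability to a finite deterministic function converge in probability uniformly on compact sets.
- **(R4)** (Jakubowski, 1986.) For an adapted array, if $\prod_{t\le n}E[e^{iV_{nt}}|\mathcal F_{t-1}]$ tends in probability to a nonzero constant, then $Ee^{i\sum V_{nt}}$ tends to the same constant.
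- **(R5)** (Dudley's bound; van der Vaart and Wellner, 1996, Corollary 2.2.8.) Let $N$ be a continuous process on $\{|h|\le\delta\}\subset\mathbb R^d$ with $N(0)=0$. Suppose $Ee^{x(N(h)-N(\tilde h))}\le e^{x^2R|h-\tilde h|^{2\iota}/2}$ for all real $x$, where $0<\iota\le1$. Then $E\sup|N|\le c(d,\iota)\sqrt R\,\delta^\iota$.

Call a nonnegative sequence *negligible* if its Cesàro means tend to $0$ a.s. Let $\alpha_j$ be the sum of the coefficients $\alpha_j^{(k)}(K,\Theta)$ over $K=f,M$ and over the values of $k$ that are assumed. Put
$$\bar X_t=|X_t|+\sup_j|u_j|,\qquad T_t=C_0+\sum_{j\ge1}\alpha_j\bar X_{t-j},\qquad D_t=\sum_{j\ge t}\alpha_j\bar X_{t-j}\le T_t .$$
The sequence $(T_t)$ is predictable, stationary, ergodic and integrable. Hence $\max_{t\le n}T_t=o(n)$ a.s.

For a large enough constant $C_0\ge1$, $T_t$ bounds $|\partial^kK_\theta^t|$ and $|\partial^k\widehat K_\theta^t|$ uniformly in $\theta$. Likewise, $D_t$ bounds $|\partial^k(\widehat K^t_\theta-K^t_\theta)|$. In particular,
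$$\eta_t:=\max_{K=f,M}\ \sup_\Theta|\widehat K^t_\theta-K^t_\theta|\le D_t .$$
For $t\ge N$ we have $D_t\le\sum_{j\ge N}\alpha_j\bar X_{t-j}$, and this bound is stationary. Applying the ergodic theorem and letting $N\to\infty$ shows that
$$(1+|\zeta_t|)D_t\quad\text{is negligible.}\tag{5.1}$$

**Proof of Theorem 3.1.** We use a truncation in the manner of Wald (1949). Conditioning on the past and using C4,
$$E[q_0(\theta)|\mathcal F_{-1}]\ge\log M_\theta^0+M^0_{\theta_0}/M^0_\theta\ge\log M^0_{\theta_0}+1 .$$
Equality throughout forces $f^0_\theta=f^0_{\theta_0}$ and $M^0_\theta=M^0_{\theta_0}$. By C3, $Eq_0(\theta)>Eq_0(\theta_0)$ for $\theta\ne\theta_0$.

Since $q_0\ge\log\underline M$, the open sets $\{\theta:E[q_0(\theta)\wedge L]>Eq_0(\theta_0)\}$ increase to $\Theta\setminus\{\theta_0\}$ as $L\to\infty$. Given a compact $\Theta'\subset\Theta\setminus\{\theta_0\}$, choose $L$ so that the corresponding set contains $\Theta'$.

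The function $(M,y)\mapsto(\log M+|y|/M)\wedge L$ is Lipschitz on $[\underline M,\infty)\times\mathbb R$, because $|y|/M$ is bounded wherever the truncation is inactive. By (5.1), $\sup_\Theta|\widehat q_t\wedge L-q_t\wedge L|$ is negligible. The uniform ergodic theorem for the bounded continuous functions $q_t\wedge L$ now gives
$$\liminf_n\ \inf_{\Theta'}\frac1n\sum\widehat q_t\ \ge\ \min_{\Theta'}E[q_0\wedge L]>Eq_0(\theta_0)\quad\text{a.s.}$$
On the other hand, $|\widehat q_t(\theta_0)-q_t(\theta_0)|\le\eta_t(2+|\zeta_t|)/\underline M$, so $n^{-1}\sum\widehat q_t(\theta_0)\to Eq_0(\theta_0)$ a.s. Thus $\widehat\theta_n\notin\Theta'$ eventually. ∎

**Proof of Lemma 2.1.** We recall the argument for Glaeser's inequality. Let $\varphi\ge0$ be $\mathcal C^2$ on $U$, with $|\partial^2\varphi|\le T$ and $\varphi(\theta_0)\le T$. Move from $\theta_0$ against the gradient by the distance $s=\varrho\sqrt{\varphi(\theta_0)/T}$. Taylor's formula gives $0\le\varphi(\theta_0)-s|\partial\varphi(\theta_0)|+s^2T/2$. Hence
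$$|\partial\varphi(\theta_0)|^2\le(\varrho^{-1}+\varrho/2)^2\,\varphi(\theta_0)\,T.\tag{5.2}$$
This also holds if $\varphi(\theta_0)=0$, since the gradient then vanishes. Taking $\varphi=M^t_\theta$ shows that $|A_t|^2$ is at most a constant times $T_t/M^t_{\theta_0}$, which is integrable. ∎

From now on C1–C6 hold. The letter $C$ denotes a finite $\mathcal F_0$-measurable quantity that does not depend on $n$, $t$, $h$ or the truncation level $L$. By C5,
$$\eta_t\le C\sum_{i\ge0}(t+i)^{-\ell}\bar X_{-i}\le Ct^{-(\ell-1)/2}.\tag{5.3}$$
Write $M_t=M^t_{\theta_0}$ and $\widehat M_t=\widehat M^t_{\theta_0}$. Put $Y_t=T_t+|B_t|^2$, which is integrable. For $|h|\le\varrho$, define
$$z_t=\frac{X_t-\widehat f^t_{\theta_0}}{\widehat M_t},\quad m_t(h)=\frac{\widehat M^t_{\theta_0+h}}{\widehat M_t}-1,\quad w_t(h)=\frac{\widehat f^t_{\theta_0+h}-\widehat f^t_{\theta_0}}{\widehat M_t},\quad \widehat A_t=\frac{\partial\widehat M^t_{\theta_0}}{\widehat M_t},\quad \widehat B_t=\frac{\partial\widehat f^t_{\theta_0}}{\widehat M_t}.$$
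Define $\widehat B_t^*$ like $B_t^*$, with $\widehat f$ and $\widehat M$ in place of $f$ and $M$.

Apply (5.2) to $\widehat M^t_\theta$, and to $\widehat K^t_\theta-K^t_\theta+\eta_t$ with $T=2T_t$. The second application gives $|\partial(\widehat K^t_{\theta_0}-K^t_{\theta_0})|^2\le C\eta_tT_t$. Also, the ratio $\widehat M^t_\theta/M^t_\theta$ and its inverse are within $\eta_t/\underline M$ of $1$. Therefore
$$|\widehat A_t|^2\le\frac{CT_t}{\widehat M_t},\qquad|\widehat A_t-A_t|^2+|\widehat B_t-B_t|^2\le C\eta_tY_t,\qquad(\widehat B^*_t)^2\le C\big((B_t^*)^2+\eta_tT_t\big).\tag{5.4}$$
In particular $|\widehat A_t|^2+|\widehat B_t|^2\le CY_t$. Taylor's formula gives
$$|m_t(h)-h'\widehat A_t|+|w_t(h)-h'\widehat B_t|\le|h|^2T_t/\widehat M_t.\tag{5.5}$$
Directly from the definition of $z_t$,
$$|z_t-\zeta_t|\le\eta_t(1+|\zeta_t|)/\underline M,\qquad \operatorname{sgn}z_t=\operatorname{sgn}\zeta_t\ \text{ if }|\zeta_t|>\eta_t/\underline M.\tag{5.6}$$
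Finally, (5.4) and (5.5) yield
$$m_t(h)<-\tfrac12\quad\Longrightarrow\quad\underline M\le\widehat M_t\le C|h|^2T_t.\tag{5.7}$$

The centred contrast is
$$W_n(h)=\sum\big(\widehat q_t(\theta_0+h)-\widehat q_t(\theta_0)\big)=\sum\Phi(z_t,m_t(h),w_t(h)),$$
where $\Phi(z,m,w)=\log(1+m)+|z-w|/(1+m)-|z|$. As in Knight (1998), we use
$$k(z,b)=|z-b|-|z|+b\operatorname{sgn}z=2\int_0^b(\mathbf 1_{z\le x}-\mathbf 1_{z\le0})\,dx .$$
This function is nonnegative, convex and 2-Lipschitz in $b$.

**Lemma 5.1.** *For $z,a,b,w\in\mathbb R$ and $m>-1$, put $\tau=a^2+b^2+|m-a|+|w-b|$. Define $\mathcal E$ by*
$$\begin{aligned}\Phi(z,m,w)={}&-m(|z|-1)-w\operatorname{sgn}z+a^2(|z|-\tfrac12)+ab\operatorname{sgn}z+k(z,b)\\&+\mathbf 1_{m<-1/2}\Big(\log(1+m)+\frac{|z-w|}{1+m}\Big)+\mathcal E .\end{aligned}$$
*Then $|\mathcal E|\le c(1+|z|)\tau$ for a universal constant $c$. If $\tau\le1/25$ and $|z|>2\sqrt\tau$, then $|\mathcal E|\le c(1+|z|)\tau^{3/2}$.*

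*Proof.* Either $|m|\le2|a|$ or $|m|\le2|m-a|$, so $\min(m^2,|m|)\le4\tau$.

Suppose $m<-1/2$. Then $\tau\ge1/16$, and $|m|$, $|w|$, $|b|$ and $1$ are all $O(\tau)$. The last bracket equals $\Phi+|z|$, and the first bound follows.

Suppose $m\ge-1/2$. We use the identity
$$\Phi=-m(|z|-1)-w\operatorname{sgn}z+k(z,w)+\Big[\log(1+m)-m+\frac{|z|m^2}{1+m}\Big]-\frac m{1+m}\big(|z-w|-|z|\big).$$
The square bracket is $O((1+|z|)\min(m^2,|m|))$. The last term is bounded in absolute value by
$$2|w|\min(1,|m|)\le2|w-b|+b^2+\min(1,m^2)=O(\tau).$$
Moreover $|k(z,w)-k(z,b)|\le2\tau$. This proves the first bound.

Under the additional conditions, $|m|,|w|,|b|\le2\sqrt\tau\le2/5$ and $k(z,w)=k(z,b)=0$. The square bracket is then $a^2(|z|-\frac12)+O((1+|z|)\tau^{3/2})$. The last term, with its sign, is $ab\operatorname{sgn}z+O(\tau^{3/2})$. ∎

Call a sequence of random functions $\varepsilon_n(h)$ *small* if $\lim_{\delta\to0}\limsup_n\sup_{0<|h|\le\delta}|\varepsilon_n(h)|=0$ a.s. Set
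$$\widehat S_n=\sum\big(\widehat A_t(|z_t|-1)+\widehat B_t\operatorname{sgn}z_t\big),\qquad Q_n(h)=\sum k(z_t,h'\widehat B_t),$$
$$P_n(h)=\sum\mathbf 1_{m_t(h)<-1/2}\,\frac{|z_t-w_t(h)|}{1+m_t(h)}\ \ge0 .$$

**Lemma 5.2.** *There is a small $\varepsilon_n$ such that*
$$W_n(h)=-h'\widehat S_n+\tfrac n2h'\Gamma_Mh+Q_n(h)+P_n(h)+n|h|^2\varepsilon_n(h).$$
*For each $R$, a.s. $P_n$ vanishes on $\{|h|\le R/\sqrt n\}$ for all large $n$. If $E(B_0^*)^2<\infty$, then $P_n(h)/(n|h|^2)$ is small.*

*Proof.* Apply Lemma 5.1 with $a=h'\widehat A_t$ and $b=h'\widehat B_t$, so that $\tau\le C|h|^2Y_t$.

*The error terms.* On $\{m_t<-1/2\}$, (5.7) gives
$$|\log(1+m_t)|\le\log(\widehat M_t/\underline M)\le C|h|^2T_t.$$
Thus $\mathcal E+\mathbf 1_{m_t<-1/2}\log(1+m_t)$ is always bounded by $C|h|^2(1+|\zeta_t|)Y_t$ in absolute value.

Fix $L$ and consider the times with $Y_t\le L$ and $|\zeta_t|>1/L$. For $t$ large, (5.6) gives $|z_t|>1/(2L)$. For $|h|$ small, uniformly in these $t$, the bound then improves to $C(1+|\zeta_t|)L^{3/2}|h|^3$. Divide the sum by $n|h|^2$ and take the double limit that defines smallness. The result is at most
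$$C\,E\big[(1+|\zeta_0|)Y_0\mathbf 1\{Y_0>L\text{ or }|\zeta_0|\le1/L\}\big],$$
which tends to $0$ as $L\to\infty$.

*The quadratic terms.* Apart from $-h'\widehat S_n+Q_n+P_n$, what remains is the sum of
$$-(m_t-a)(|z_t|-1)-(w_t-b)\operatorname{sgn}z_t+a^2(|z_t|-\tfrac12)+ab\operatorname{sgn}z_t.\tag{5.8}$$
Let $r_t^K(h)=(K^t_{\theta_0+h}-K^t_{\theta_0}-h'\partial K^t_{\theta_0})/M_t$. Taylor's formula for $\widehat K^t-K^t$ gives
$$|m_t-a-r_t^M|+|w_t-b-r_t^f|\le C|h|^2(\eta_tT_t+D_t).$$
Compare (5.8) with its stationary version
$$-r_t^M(h)(|\zeta_t|-1)-r_t^f(h)\operatorname{sgn}\zeta_t+(h'A_t)^2(|\zeta_t|-\tfrac12)+(h'A_t)(h'B_t)\operatorname{sgn}\zeta_t.\tag{5.9}$$
By (5.4) and (5.6), the difference is at most $C|h|^2$ times
$$(1+|\zeta_t|)(\sqrt{\eta_t}\,Y_t+D_t)+Y_t\mathbf 1\{|\zeta_t|\le\eta_t/\underline M\}.$$
This sequence is negligible by (5.1), (5.3) and $P(\zeta_0=0)=0$.

In (5.9), replace $r_t^K(h)$ by $h'\partial^2K^t_{\theta_0}h/(2M_t)$. On $|h|\le\delta$, the error divided by $|h|^2$ has a stationary bound that tends to $0$ with $\delta$ and is dominated by a constant times $(1+|\zeta_t|)T_t$. Its average is therefore small. What is left is a quadratic form in $h$ with stationary, ergodic, integrable coefficients. Its mean is $\frac12h'\Gamma_Mh$, because $E|\zeta_0|=1$ and $E\operatorname{sgn}\zeta_0=0$. The ergodic theorem completes the expansion.

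*The term $P_n$.* Its vanishing follows from (5.7) and $\max_{t\le n}T_t=o(n)$. In general, its $t$-th term is at most
$$\mathbf 1_{m_t<-1/2}\big(\widehat M_t|z_t|/\underline M+|h|\widehat B_t^*+|h|^2T_t/\underline M\big).$$
On this event, (5.7) gives $\widehat M_t\le C|h|^2T_t$ and $1\le C|h|\sqrt{T_t}$. The term is therefore at most
$$C|h|^2\big((1+|\zeta_t|)T_t+(B_t^*)^2\big)\mathbf 1\{C|h|^2T_t\ge1\}.$$
The last assertion follows from the ergodic theorem and dominated convergence. ∎

We next study $Q_n$. Let $G$ be $\mathcal C^1$ on $[-2y_0,2y_0]$. By (5.3), there is an $\mathcal F_0$-measurable time $t_0$ such that $\eta_t/\underline M\le\min(y_0,1/2)$ for $t\ge t_0$. Let $Q_n^L\le Q_n$ be the part of the sum with $t\ge t_0$ and $Y_t\le L$. Put $\Gamma_F^L=E[B_0B_0'\mathbf 1_{Y_0\le L}]$.

**Lemma 5.3.**

1. *For any random sequence $h_n\to0$ in probability, $Q_n^L(h_n)=n\,g(0)\,h_n'\Gamma_F^Lh_n+o_P(1+n|h_n|^2)$.*
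2. *For deterministic $\lambda_n\to0$ with $n\lambda_n^2\ge1$, we have $Q_n(\lambda_nv)/(n\lambda_n^2)\to g(0)v'\Gamma_Fv$ in probability, uniformly on compact sets.*

*Proof.* With $y_t=(\widehat f^t_{\theta_0}-f^t_{\theta_0})/M_t$,
$$\bar k_t(b):=E[k(z_t,b)|\mathcal F_{t-1}]=2\int_0^b\big(G(y_t+x\widehat M_t/M_t)-G(y_t)\big)dx .$$
For $|y|\le y_0$ and all $x$, $|G(y+x)-G(y)|$ is bounded by a constant times $|x|$. Hence, for $t\ge t_0$,
$$\bar k_t(b)\le Cb^2,\qquad E[k(z_t,b)^2|\mathcal F_{t-1}]\le C|b|^3.\tag{5.10}$$
Also $\bar k_t(b)/b^2\to g(0)$ as $t\to\infty$ and $b\to0$.

Fix $v$. By (5.4) and the ergodic theorem, the compensator of $Q_n^L(\lambda v)$, divided by $n\lambda^2$, tends a.s. to $g(0)v'\Gamma_F^Lv$ as $n\to\infty$ and $\lambda\to0$ jointly.

Given $\mathcal F_0$, the martingale part of $Q_n^L(\lambda v)$ has variance at most $CL^{3/2}n\lambda^3|v|^3$. Consider the grid $\lambda\in\{2^j/\sqrt n:\ j\ge0\}$. The conditional probability that the martingale part exceeds $\epsilon n\lambda^2$ in absolute value at some grid point is at most
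$$\sum_{j\ge0}\frac{CL^{3/2}|v|^3}{\epsilon^2\,2^j\sqrt n}\longrightarrow0 .$$

Let $\widehat\lambda_n$ be the smallest grid point not below $|h_n|$. The convex functions $v\mapsto Q_n^L(\widehat\lambda_nv)/(n\widehat\lambda_n^2)$ converge pointwise in probability to $g(0)v'\Gamma_F^Lv$. By (R3), they converge uniformly on $|v|\le1$. Since $n\widehat\lambda_n^2\le1+4n|h_n|^2$, part 1 follows.

For part 2, consider $(Q_n-Q_n^L)(\lambda_nv)$. The terms with $t<t_0$ contribute $O(\lambda_n)=o(n\lambda_n^2)$ a.s. The other terms have compensator at most $C\lambda_n^2|v|^2\sum Y_t\mathbf 1_{Y_t>L}$. Apply part 1 and (R1), let $L\to\infty$, and conclude with (R3). ∎

**Lemma 5.4.** *Let $\gamma_n$ be deterministic, with $\sqrt n\le\gamma_n=o(n)$ for large $n$. Assume that $\gamma_n=\sqrt n$ or that $E(B_0^*)^2<\infty$. Then, uniformly on compact sets,*
$$\frac n{\gamma_n^2}W_n\Big(\frac{\gamma_nv}n\Big)=-\frac{v'\widehat S_n}{\gamma_n}+\frac12v'Hv+o_P(1).\tag{5.11}$$
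*If moreover $\widehat S_n=O_P(\gamma_n)$, then $\widehat\theta_n-\theta_0=H^{-1}\widehat S_n/n+o_P(\gamma_n/n)$.*

*Proof.* Formula (5.11) follows from Lemma 5.2 and part 2 of Lemma 5.3.

Choose $L$ such that $H^L=\Gamma_M+2g(0)\Gamma_F^L$ is positive definite. By Theorem 3.1, $\widehat h=\widehat\theta_n-\theta_0\to0$. Since $P_n\ge0$ and $Q_n\ge Q_n^L$,
$$0\ge W_n(\widehat h)\ge-|\widehat h||\widehat S_n|+\tfrac n2\widehat h'H^L\widehat h-o_P(1+n|\widehat h|^2).$$
Thus $\widehat v=n\widehat h/\gamma_n$ is tight, as is $v^*=H^{-1}\widehat S_n/\gamma_n$. Comparing (5.11) at these two points gives $(\widehat v-v^*)'H(\widehat v-v^*)\le o_P(1)$. ∎

It remains to find the limits of the score.

**Lemma 5.5.**

1. *If $E\zeta_0^2<\infty$ and $\nu_n=o(\sqrt n)$, then $\widehat S_n/\sqrt n\to\mathcal N(0,J)$ in law.*
2. *If $E\zeta_0^2=\infty$ and $\nu_n=o(c_n)$, then $\widehat S_n/c_n\to Z_\mu$ in law along any subsequence on which $\mu_n\to\mu$. In particular $\widehat S_n=O_P(c_n)$.*
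3. *If $EA_0\ne0$, then $Z_\mu$ is never a.s. zero. It is centred Gaussian only when $\mu$ is the point mass $\delta_0$.*

*Proof.* Let $\widetilde S_n$ be $\widehat S_n$ with $\zeta_t$ in place of $z_t$. We first show that
$$\widehat S_n-\widetilde S_n=O_P(\nu_n).\tag{5.12}$$
The bounds (5.6) involve only $\theta_0$, so they hold with $\eta_t$ replaced by $e_t=\sum_{i\ge0}\bar\alpha_{t+i}\bar X_{-i}$. This sequence is nonincreasing and $\mathcal F_0$-measurable, and $E\sum e_t=\nu_nE\bar X_0$. If $V_t\ge0$ has a.s. bounded Cesàro means, Abel summation gives
$$\sum e_tV_t\le\Big(\sup_N\frac1N\sum_{t\le N}V_t\Big)\sum e_t=O_P(\nu_n).$$
Taking $V_t=|\widehat A_t|(1+|\zeta_t|)$ handles the scale part. The location part is at most $2\sum|\widehat B_t|\mathbf 1\{|\zeta_t|\le e_t/\underline M\}$, whose compensator is at most $C\sum e_t|\widehat B_t|$. Now (R1) gives (5.12).

*Part 1.* By (5.4), replacing $\widehat A_t,\widehat B_t$ by $A_t,B_t$ changes $\widetilde S_n$ by a sum of conditionally centred terms. Their conditional variances add up to at most $C\sum\eta_tY_t=o(n)$. Conclude with (R1) and (R2), noting that $E[(|\zeta_0|-1)\operatorname{sgn}\zeta_0]=E\zeta_0$.

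*Part 2.* By (R1), $\sum\widehat B_t\operatorname{sgn}\zeta_t=O_P(\sqrt n)=o_P(c_n)$. Put $\xi=|\zeta_0|-1$ and $\chi_n(x)=n(Ee^{ix\xi/c_n}-1)$. Since $E|\zeta_0|=1$ and $n/c_n^2\to0$,
$$\chi_n(x)=e^{-ix/c_n}\psi_{\mu_n}(x)+O(nx^2/c_n^2)\longrightarrow\psi_\mu(x).$$
Since $E\xi=0$ and $|\xi|\le\max(1,|\zeta_0|)$,
$$|\chi_n'(x)|\le nE\Big[\frac{|\xi|}{c_n}\min\Big(2,\frac{|x\xi|}{c_n}\Big)\Big]\le(2+|x|)(1+n/c_n^2).$$
The convergence is therefore locally uniform, and $\chi_n(x)=O(1+x^2)$ uniformly in $n$.

The derivative bound and (5.4) allow us to replace $\widehat A_t$ by $A_t$ in $n^{-1}\sum\chi_n(v'\widehat A_t)$. Truncating $A_t$, and using Lemma 2.1 and the ergodic theorem, we find that this average tends a.s. to $E\psi_\mu(v'A_0)$. Moreover $\max_{t\le n}|\chi_n(v'\widehat A_t)|=o(n)$ and $\sum|\chi_n(v'\widehat A_t)|=O(n)$ a.s. Hence
$$\prod_{t\le n}\Big(1+\frac{\chi_n(v'\widehat A_t)}n\Big)\longrightarrow\exp E\psi_\mu(v'A_0)\ne0\quad\text{a.s.},$$
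and (R4) applies. Tightness follows because every subsequence of $(\mu_n)$ has a convergent subsequence.

*Part 3.* Choose $v$ such that $a=v'A_0$ has nonzero mean. Then
$$E\psi_\mu(xa)=-\frac{x^2}2\mu\{0\}Ea^2-ix\,\mu\{\infty\}Ea+\int_{s\ne0}(e^{ixs}-1-ixs)\,\Pi(ds).$$
Here $\Pi$ is the image under $(y,a)\mapsto ya$ of the product of $\mu(dy)/\min(y^2,y)$ on $(0,\infty)$ with the law of $a$. It integrates $\min(s^2,|s|)$, because $Ea^2<\infty$.

Suppose $v'Z_\mu$ is centred Gaussian, possibly zero. By uniqueness of the Lévy–Khintchine representation, $\Pi$ vanishes off $0$, so $\mu((0,\infty))=0$. The centring then gives $\mu\{\infty\}=0$. Thus $\mu=\delta_0$, and in that case $v'Z_\mu$ has variance $Ea^2>0$. ∎

**Proof of Theorem 3.2.** Part 1 follows from Lemma 5.4 with $\gamma_n=\sqrt n$ and part 1 of Lemma 5.5.

For part 2, suppose that $\widehat v=\sqrt n(\widehat\theta_n-\theta_0)$ is tight along a subsequence. When $\widehat S_n\ne0$, compare (5.11) at the minimizer $\widehat v$ and at $\widehat v+\widehat S_n/|\widehat S_n|$. This gives $|\widehat S_n|/\sqrt n=O_P(1)$ along the subsequence. Hence $\widehat S_n/c_n\to0$ along it, contradicting parts 2 and 3 of Lemma 5.5. ∎

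**Proof of Theorem 3.3.** Tightness and (3.2) follow from Lemma 5.4 with $\gamma_n=c_n$ and part 2 of Lemma 5.5.

*Part 1.* If $\sigma^2$ is slowly varying, then $xE[|\zeta_0|\mathbf 1_{|\zeta_0|>x}]=o(\sigma^2(x))$. Thus $n\sigma^2(c_n)/c_n^2\to1$. It follows that $\mu_n([0,\epsilon])=n\sigma^2(\epsilon c_n)/c_n^2\to1$ for each $\epsilon\in(0,1)$. So $\mu_n\to\delta_0$, and $Z_{\delta_0}\sim\mathcal N(0,\Gamma_M)$.

*Part 2.* Karamata's theorem gives $nP(|\zeta_0|>yc_n)\to(\kappa-1)(2-\kappa)y^{-\kappa}/\kappa$. Hence $\mu_n$ converges vaguely on $(0,\infty)$ to the stated measure. That measure has mass one, so the convergence is weak. Stability follows from $\psi_\mu(\lambda x)=\lambda^\kappa\psi_\mu(x)$ for $\lambda>0$.

*Part 3.* The first assertion is part 3 of Lemma 5.5, and sufficiency was shown above. Suppose that $r_n(\widehat\theta_n-\theta_0)$ has a nonzero centred Gaussian limit, and let $\mu_n\to\mu$ along a subsequence. Along it, $r_nc_n/n$ stays away from $0$ and $\infty$, since neither limit law is the point mass at $0$. So $Z_\mu$ is centred Gaussian, and $\mu=\delta_0$.

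Thus $\mu_n\to\delta_0$. This gives $nP(|\zeta_0|>c_n)\to0$ and $n\sigma^2(c_n)/c_n^2\to1$. Since $c_{n+1}\le2c_n$, we obtain $x^2P(|\zeta_0|>x)/\sigma^2(x)\to0$ as $x\to\infty$. This is Lévy's criterion for the slow variation of $\sigma^2$. ∎

**Proof of Theorem 3.4.** Write $h=(h_1,h_2)$, and identify $B_t$, $\widehat B_t$, $\Gamma_F$ and $\Gamma_F^L$ with their first blocks. The matrix $H$ is block diagonal, so $g(0)\Gamma_F$ is positive definite. Put $s_t(h_2)=1/(1+m_t(h_2))$.

For large $n$, $\widehat h_1$ minimizes $V_n(\cdot,\widehat h_2)$ over $|h_1|\le\varrho/2$, where
$$\begin{aligned}V_n(h_1,h_2)&=W_n(h_1,h_2)-W_n(0,h_2)\\&=-h_1'\sum s_t\widehat B_t\operatorname{sgn}z_t+\sum s_t\,k(z_t,h_1'\widehat B_t)+\sum s_tR_t(h_1)\end{aligned}$$
and $R_t(h_1)=|z_t-w_t(h_1)|-|z_t-h_1'\widehat B_t|$. We treat the three sums in turn, using only that $\widehat h_2\to0$.

*The linear term.* For any $\iota\in(0,1]$,
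$$|s_t(h_2)-s_t(\tilde h_2)||\widehat B_t|\le\widehat B_t^*\min\big(1,T_t|h_2-\tilde h_2|/\underline M\big)\le\Lambda_t|h_2-\tilde h_2|^\iota,\tag{5.13}$$
where $\Lambda_t=\widehat B_t^*(T_t/\underline M)^\iota$ is predictable. Choose $\iota$ with $2\iota\le\min(1-2/p,(\ell-1)/2)$. Then $(B_t^*)^2T_t^{2\iota}$ is integrable by Hölder's inequality. Also $\eta_tT_t^{2\iota}$ is a.s. bounded, by (5.3) and $T_t=o(t)$. By (5.4), $\sum\Lambda_t^2=O(n)$ a.s.

Let $N_n(h_2)$ be a coordinate of
$$n^{-1/2}\sum\big(s_t(h_2)-1\big)\widehat B_t\operatorname{sgn}\zeta_t\ \mathbf 1\Big\{\sum_{j\le t}\Lambda_j^2\le Rn\Big\}.$$
Each sign is uniform and independent of the past, and $\cosh x\le e^{x^2/2}$. So $N_n$ satisfies the hypothesis of (R5), and $E\sup_{|h_2|\le\delta}|N_n|\le c\sqrt R\,\delta^\iota$. For large $R$, all the indicators equal $1$ with probability close to one. Hence
$$\sum\big(s_t(\widehat h_2)-1\big)\widehat B_t\operatorname{sgn}\zeta_t=o_P(\sqrt n).$$
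The proof of (5.12), with $\widehat B_t^*$ in place of $|\widehat B_t|$, shows that replacing $\operatorname{sgn}z_t$ by $\operatorname{sgn}\zeta_t$ costs $O_P(\nu_n)$ uniformly in $h_2$. Together with (5.4) and (R1), this gives
$$\sum s_t(\widehat h_2)\widehat B_t\operatorname{sgn}z_t=S_n^F+o_P(\sqrt n),\qquad S_n^F=\sum B_t\operatorname{sgn}\zeta_t .$$

*The remainder.* Lemma 5.2 at $h_2=0$ says that $\sum R_t(h_1)/(n|h_1|^2)$ is small. By (5.5),
$$|s_t-1||R_t|\le|h_1|^2T_t\,\big|1/\widehat M^t_{\theta_0+h}-1/\widehat M_t\big|\le C|h_1|^2T_t\min(1,T_t|h_2|).$$
So $\sum s_tR_t/(n|h_1|^2)$ is small as well.

*The convex term.* Since $s_t\ge1-T_t|h_2|/\underline M$, we have the lower bound
$$\sum s_tk(z_t,h_1'\widehat B_t)\ge(1-L|h_2|/\underline M)\,Q_n^L(h_1).$$
For a two-sided estimate, put $\bar s_t=\sup_{|h_2|\le\delta}|s_t-1|$ and consider $\sum\bar s_tk(z_t,v'\widehat B_t/\sqrt n)$. The terms with $t<t_0$ tend to $0$. By (5.10) and (5.13), the others have compensator at most
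$$C|v|^2\,\frac1n\sum\big((B_t^*)^2+T_t\big)\min(1,\delta T_t),$$
which vanishes as $n\to\infty$ and then $\delta\to0$. The sum is convex in $v$, so its maximum over a cube is attained at a vertex. By (R1), replacing $s_t(\widehat h_2)$ by $1$ therefore changes the convex term at $h_1=v/\sqrt n$ by $o_P(1)$, uniformly on compact sets.

*Conclusion.* Choose $L$ such that $\Gamma_F^L$ is positive definite. Part 1 of Lemma 5.3 gives
$$0\ge V_n(\widehat h_1,\widehat h_2)\ge-|\widehat h_1|\,O_P(\sqrt n)+n\,g(0)\,\widehat h_1'\Gamma_F^L\widehat h_1-o_P(1+n|\widehat h_1|^2).$$
Thus $\sqrt n\,\widehat h_1$ is tight. Part 2 of the same lemma gives, uniformly on compact sets,
$$V_n(v/\sqrt n,\widehat h_2)=-v'S_n^F/\sqrt n+g(0)\,v'\Gamma_Fv+o_P(1).$$
As in Lemma 5.4, $\sqrt n\,\widehat h_1=(2g(0)\Gamma_F)^{-1}S_n^F/\sqrt n+o_P(1)$. The result follows from (R2). ∎

**Proof of Proposition 3.1.** Conditions C1, C2, C4 and C5 are immediate, as are $\theta_0\in\Theta(1)$ and $\nu_n=o(\sqrt n)$. The $\omega$-coordinate of $A_0$ is positive, so $EA_0\ne0$.

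Given the past, neither $X_t$ nor $|X_t|$ is degenerate. So an a.s. affine relation with summable coefficients among the $X_{-j}$, or among the $|X_{-j}|$, must be trivial. This gives C3. Since the sequences $(j^{-a})$ and $(j^{-a}\log j)$ are linearly independent, and likewise for $b$, it also gives the invertibility of $H$ once $H$ is finite.

Let $\phi_j$ be the norm of the gradient of $\phi j^{-a}$ at $\theta_0$, and let $\beta_j=\inf_U\beta j^{-b}$. By Hölder's inequality,
$$\Big(\sum_j\phi_j|X_{-j}|\Big)^p\le\Big(\sum_j\beta_j|X_{-j}|\Big)^{p-1}\sum_j\phi_j^p\beta_j^{1-p}|X_{-j}| .$$
Hence $E(B_0^*)^p\le\underline M^{-1}E|X_0|\sum_j\phi_j^p\beta_j^{1-p}$. Because $2a-b>1$, this is finite for $U$ small and $p>2$ close to $2$. Theorems 3.2–3.4 now apply. ∎

**Proof of Proposition 4.1.** Choose $\kappa\in(r,1)$ and $c>0$ such that $E(c|\zeta_0|)^\kappa=1$. Take
$$f_\theta(x)=\theta+\theta^2x_1,\qquad M_\theta(x)=1+c|x_2|,\qquad\Theta=[-1,1],\qquad\theta_0=0 .$$
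Then $|X_t|=c|\zeta_t||X_{t-2}|+|\zeta_t|$. For $0<s<\kappa$ we have $E(c|\zeta_0|)^s<1$, so a stationary causal solution exists with $E|X_0|^s<\infty$. Conditions C1–C6 hold, with $A_t=0$ and $B_t=1/M_t$.

The odd and even subsequences of $X$ are independent. For this recursion, the maximum of $n$ consecutive terms divided by $n^{1/\kappa}$ converges to a Fréchet law (de Haan, Resnick, Rootzén and de Vries, 1989, Theorem 2.1). Let $\tau$ be the odd index in $[3,n-1]$ that maximizes $|X_t|$. By independence, $M_{\tau+1}$ has the law of $M_0$. Hence
$$\max_{3\le t\le n}|X_{t-1}|/M_t\ge n^{1/\kappa}/O_P(1).$$

Now use the inequality $|x-y|\ge|x|+|y|-2|x|^{1-s}|y|^s$ with $x=\zeta_t-\theta/M_t$ and $y=\theta^2X_{t-1}/M_t$. Use also $|x|-|\zeta_t|\ge-\theta\operatorname{sgn}\zeta_t/M_t$. The initial values affect only $t=1,2$, and these terms are $o_P(1)$. Uniformly in $\epsilon\le\sqrt n|\theta|\le1/\epsilon$, we obtain
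$$W_n(\theta)\ge-O_P(1)+\epsilon^2n^{1/\kappa-1}/O_P(1)-O_P(n^{1-s}).$$
Since $1/\kappa-1>1-\kappa$, the right side tends to $+\infty$ in probability when $s$ is close to $\kappa$. But $W_n(\widehat\theta_n)\le0$. So $P(\epsilon\le\sqrt n|\widehat\theta_n|\le1/\epsilon)\to0$ for every $\epsilon>0$, which excludes (3.1). ∎

**Proof of Proposition 4.2.** The assumptions are immediate, since $\frac14\sum_{j\ge1} j^{-3/2}<1$. The estimator is a median of the numbers $1+\zeta_t+e_t$, projected on $[0,2]$, where now
$$e_t=\tfrac14\sum_{j\ge t}j^{-3/2}X_{t-j}$$
is $\mathcal F_0$-measurable. We have $Ee_t\sim EX_0/(2\sqrt t)$. The spectral density of $X$ is bounded, so $\operatorname{Var}e_t=O(t^{-2})$. Therefore $n^{-1/2}\sum e_t\to EX_0$ in probability, and $\sum e_t^2=O_P(\log n)$.

Fix $x$, and let $N_n$ count the $t\le n$ with $\zeta_t+e_t\le x/\sqrt n$. Given $\mathcal F_0$, it is a sum of independent Bernoulli variables. Since $G(y)=\frac12+\frac y2+O(y^2)$, its conditional mean is $\frac n2+\frac{\sqrt n}2(x-EX_0)+o_P(\sqrt n)$, and its conditional variance is $\frac n4+o_P(n)$. For large $n$,
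$$\{N_n>n/2\}\subset\{\sqrt n(\widehat\theta_n-1)\le x\}\subset\{N_n\ge n/2\}.$$
By Lindeberg's theorem, both outer probabilities tend to $P(\mathcal N(0,1)\le x-EX_0)$. ∎
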